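\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}^k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\journal{}

\begin{document}

\begin{frontmatter}
\title{Marked point processes of boundary crossings with reset:\\ a short proof of weak convergence\\ under a single-contact condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multivariate jump processes whose components are reset when they cross constant boundaries. Tamborrino, Sacerdote and Jacobsen showed that the crossing times, the marks and the states after the resets converge, in finite dimensional distributions, to those of the limit process. We give a short proof based on the portmanteau theorem, with no almost sure representation and no coupling. The assumptions are those used in the original argument, in a slightly weaker form: the processes converge weakly from convergent starting points below the boundary, and between resets the limit is continuous and meets the boundary exactly once, in a single component that crosses it. The limit may be random or deterministic. We verify the assumptions for Stein processes converging to an Ornstein--Uhlenbeck process with positive definite noise covariance, with or without refractory periods.
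\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
A process with many small jumps is often replaced by a diffusion or by the solution of a differential equation. If the quantities of interest are first passage times (FPTs), this replacement needs a justification, because a small change of a path may cause a large change of its FPT. In one dimension the question is classical, see e.g.\ \cite{Whitt}, and \cite{Lansky} for the neuronal model of Stein \cite{Stein}. Limit theorems with repeated resets have been obtained for hybrid population models, by induction over the jumps \cite{Bortolussi}, and for mean-field neural networks, by means of a crossing property of the limit paths \cite{DIRT}.

The result considered here is due to Tamborrino, Sacerdote and Jacobsen \cite[Theorem 2]{TSJ}. In their setting a component of a multivariate process is reset when it crosses its boundary, while the others go on, and the theorem states the convergence of the resulting marked point process. Their proof has four stages. It establishes the continuity of a univariate FPT, deduces a multivariate version, applies Skorohod's representation theorem between consecutive crossings to obtain almost surely convergent copies of the processes with reset, and then follows these copies recursively. The third stage is the delicate one. The time windows and their starting points are random and vary along the sequence, and the representations in the different windows have to be fitted together on one probability space.

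Our first aim is a proof in which this construction is absent and the first two stages are replaced by one observation. Call a \emph{contact} of a path any time, up to the first crossing, together with a component that is then on or above its boundary. A limit of contacts is a contact. Hence, if the limit path has only one, the crossing time and the mark both converge. Conditioning on the past then carries the convergence from one window to the next. The notation is in Section \ref{sec3}, the statements are in Section \ref{sec4}, and Section \ref{sec5} contains the whole proof. The description by time windows is taken from \cite{TSJ}. The conditioning step is the classical one for sequences of Markov chains, see Karr \cite{Karr}. It uses the extended mapping theorem \cite[Theorem 5.5]{Bil}, of which we prove the case we need.

Our second aim is to check the assumptions for the neural network model of \cite{TSJ}, recalled in Section \ref{sec2}, when the limiting noise covariance is positive definite. This is done in Section \ref{sec6}. It includes the absence of simultaneous crossings in the limit, which is stated in \cite{TSJ} without proof. No result of \cite{TSJ} is used.

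\section{Diffusion limit of multivariate Stein processes}\label{sec2}
Let $\D$ be the space of right continuous paths $[0,\infty)\to\R^k$ with left limits, endowed with the Skorohod topology, and let $\Rightarrow$ denote weak convergence. Convergence in $\D$ to a continuous path is the same as locally uniform convergence \cite[Section VI.1]{JS}. In particular,
\begin{equation}\label{lu}
\bm w_n\to\bm y,\quad \bm y\text{ continuous},\quad t_n\to t<\infty
\qquad\text{imply}\qquad \bm w_n(t_n)\to\bm y(t).
\end{equation}

The guiding example is the following. For each nonempty $A\subset\{1,\ldots,k\}$, let $M^+_{A;n}$ and $M^-_{A;n}$ be Poisson processes with intensities $\lambda_{A;n}$ and $\omega_{A;n}$, all independent. They are the inputs shared by the components in $A$, so that singletons give the private inputs. For $\theta>0$ and $b_n<0<a_n$, the Stein process started at $\bm x$ solves
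\begin{equation}\label{Stein}
\bm X_n(t)=\bm x-\frac1\theta\int_0^t\bm X_n(s)\,ds+\bm L_n(t),
\end{equation}
where $L_{j;n}=\sum_{A\ni j}(a_nM^+_{A;n}+b_nM^-_{A;n})$. Suppose that, for every $A$,
\begin{equation}\label{cond}
a_n,b_n\to0,\qquad \lambda_{A;n}a_n+\omega_{A;n}b_n\to\mu_A,\qquad
\lambda_{A;n}a_n^2+\omega_{A;n}b_n^2\to\sigma_A^2 .
\end{equation}
Set $\Gamma_j=\sum_{A\ni j}\mu_A$ and $\psi_{ij}=\sum_{A\ni i,j}\sigma^2_A$, and let $\bm W$ be a centered Wiener process with covariance matrix $\bm\Psi=(\psi_{ij})$. The Ornstein--Uhlenbeck (OU) process started at $\bm x$ solves
\begin{equation}\label{OU}
\bm Y(t)=\bm x-\frac1\theta\int_0^t\bm Y(s)\,ds+\bm\Gamma t+\bm W(t).
\end{equation}

\begin{proposition}\label{prop1}
Assume \eqref{cond} and let $\bm x_n\to\bm x$. Then the Stein processes started at $\bm x_n$ converge weakly in $\D$ to the OU process started at $\bm x$.
\end{proposition}
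\noindent This is \cite[Theorem 1]{TSJ}. We need it only for the application, and prove it in \ref{app}.

\section{The multivariate FPT problem with reset: notation}\label{sec3}
Inequalities between vectors hold componentwise. Fix a boundary $\bm B\in\R^k$ and a reset vector $\bm r_0<\bm B$. For $\bm w\in\D$, put $T_j(\bm w)=\inf\{t>0:w_j(t)>B_j\}$. The first crossing time, its mark and the state after the reset are
\begin{gather*}
\tau(\bm w)=\min_jT_j(\bm w),\qquad \eta(\bm w)=\{j:T_j(\bm w)=\tau(\bm w)\},\\
\xi_j(\bm w)=\begin{cases}r_{0j},& j\in\eta(\bm w),\\ w_j(\tau(\bm w)),& j\notin\eta(\bm w).\end{cases}
\end{gather*}
These formulas also make sense if $\tau(\bm w)=\infty$. They define a map
\[
\Phi=(\tau,\bm\xi,\eta):\ \D\to S=[0,\infty]\times\R^k\times2^{\{1,\ldots,k\}},
\]
where the last factor is discrete. The map is Borel: by right continuity the infimum in $T_j$ may be taken over rational times, and $(\bm w,t)\mapsto\bm w(t)$ is Borel.

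Let $P_n^{\bm x}$ and $P^{\bm x}$ be the laws on $\D$ of the $n$th jump process and of the limit process, without reset and started at $\bm x$. They may be arbitrary probability kernels, of which \eqref{Stein} and \eqref{OU} are one instance. Given a possibly random initial state $\bm\xi_{0;n}$, we proceed recursively for $m\ge1$. Conditionally on everything constructed before, $\bm X_n^{(m)}$ has law $P_n^{\bm\xi_{m-1;n}}$, and
\[
(\tau_{m;n},\bm\xi_{m;n},\eta_{m;n})=\Phi\big(\bm X_n^{(m)}\big).
\]
The process with reset $\bm X_n^*$ follows $\bm X_n^{(1)}$ for a time $\tau_{1;n}$, then $\bm X_n^{(2)}$ for a time $\tau_{2;n}$, and so on. Thus $\bm\xi_{m;n}$ is its state after the reset that closes the $m$th window, and $(\bm\xi_{m;n})_{m\ge1}$ is the sequence written $\bm X_n^*(\bm\tau_n)$ in \cite{TSJ}. Starting from $\bm\xi_0$ and using $P^{\bm x}$, we define $\bm Y^{(m)}$, $(\tau_m,\bm\xi_m,\eta_m)$ and $\bm Y^*$ in the same way.

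\section{Main result: convergence of the marked point process}\label{sec4}
A \emph{contact} of $\bm w\in\D$ is a pair $(t,i)\in[0,\infty)\times\{1,\ldots,k\}$ such that
\[
t\le\tau(\bm w)\qquad\text{and}\qquad w_i(t)\ge B_i .
\]
If $\tau(\bm w)<\infty$, right continuity shows that $(\tau(\bm w),i)$ is a contact for each $i\in\eta(\bm w)$. We call a path $\bm y$ \emph{regular} if it is continuous, $\tau(\bm y)<\infty$, and it has only one contact. Then $\eta(\bm y)$ is a singleton and $\bm\xi(\bm y)<\bm B$. The set $\mathcal R$ of regular paths is Borel, since a contact of a continuous path before $\tau$ is detected by the running maxima at rational times.

We use two lemmas. The first plays the role of \cite[Lemmas 2 and 3]{TSJ}, and the second is the extended mapping theorem for bounded real functions. Both are proved in Section \ref{sec5}.

\begin{lemma}\label{contact}
The map $\Phi$ is continuous at every regular path.
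\end{lemma}

\begin{lemma}\label{mapping}
Let $U_n\Rightarrow U$ in a metric space, and let $C$ be a Borel set with $U\in C$ a.s. Let $g_n,g$ be uniformly bounded Borel functions such that $g_n(u_n)\to g(u)$ whenever $u_n\to u\in C$. Then $\E g_n(U_n)\to\E g(U)$.
\end{lemma}

\begin{theorem}[Main theorem]\label{main}
Let $\bm\xi_{0;n}\Rightarrow\bm\xi_0$, with $\bm\xi_0<\bm B$ a.s. Assume that
\begin{enumerate}
\item[\rm(A1)] $P_n^{\bm x_n}\Rightarrow P^{\bm x}$ whenever $\bm x_n\to\bm x<\bm B$;
\item[\rm(A2)] each $\bm Y^{(m)}$ is almost surely regular.
\end{enumerate}
Then, for every $l\ge1$,
\[
(\tau_{m;n},\bm\xi_{m;n},\eta_{m;n})_{m=1}^l\ \Rightarrow\ (\tau_m,\bm\xi_m,\eta_m)_{m=1}^l\qquad\text{in }S^l .
\]
That is, $(\bm\tau_n,\bm X_n^*(\bm\tau_n),\bm\eta_n)$ converges to $(\bm\tau,\bm Y^*(\bm\tau),\bm\eta)$ in finite dimensional distributions.
\end{theorem}

In particular $\mathbb P(\tau_{m;n}=\infty)\to0$, so the values assigned on this event are immaterial.

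\begin{remark}\label{remTSJ}
Theorem \ref{main} contains \cite[Theorem 2]{TSJ}. Assumption (A1) is the convergence which the proof there invokes in every window. The limit paths there are continuous, start below $\bm B$, have equal hitting and crossing times in each component, and end each window with the crossing of a single component $j$. Such a path stays below $\bm B$ before $\tau$, and only component $j$ is on the boundary at $\tau$. Hence it is regular. Since (A2) concerns only the windows that the limit process actually runs through, deterministic limits are covered as well as diffusions.
\end{remark}

\begin{remark}
Simultaneous crossings, which are excluded in \cite[Section 3]{TSJ}, cannot be allowed. Take $\bm B=(1,1)$, initial state $\bm0$, and $X_{j;n}(t)=x_j+N_j(nt)/n$, with $N_1,N_2$ independent Poisson processes of rate one. Then (A1) holds with $\bm Y(t)=\bm x+(t,t)$, whose hitting and crossing times agree. However, $\eta_{1;n}$ is a.s.\ a singleton, while $\eta_1=\{1,2\}$.
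\end{remark}

\section{Proofs of the main results}\label{sec5}
\begin{proof}[Proof of Lemma \ref{contact}]
Let $\bm w_n\to\bm y\in\mathcal R$, and let $(\tau(\bm y),j)$ be the contact of $\bm y$. Write $t_n=\tau(\bm w_n)$ and choose any $i_n\in\eta(\bm w_n)$. Consider a subsequence along which $(t_n,i_n)$ converges to some $(t,i)$ in the compact space $[0,\infty]\times\{1,\ldots,k\}$.

Since $\bm w_n\le\bm B$ on $(0,t_n)$, we have $\bm y\le\bm B$ on $(0,t)$, that is, $t\le\tau(\bm y)<\infty$. Since eventually $w_{i;n}(t_n)\ge B_i$, \eqref{lu} gives $y_i(t)\ge B_i$. Thus $(t,i)$ is a contact of $\bm y$, and so it equals $(\tau(\bm y),j)$.

Therefore $t_n\to\tau(\bm y)$ and, the choice of $i_n$ being arbitrary, $\eta(\bm w_n)=\{j\}$ for large $n$. Now $\bm\xi(\bm w_n)\to\bm\xi(\bm y)$ by \eqref{lu}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mapping}]
Let $h_N$ be the largest lower semicontinuous function below $\inf_{n\ge N}g_n$. By the portmanteau theorem,
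\[
\liminf_n\E g_n(U_n)\ \ge\ \liminf_n\E h_N(U_n)\ \ge\ \E h_N(U).
\]
For $u\in C$ and $\varepsilon>0$, the hypothesis provides a neighborhood of $u$ on which $|g_n-g(u)|\le\varepsilon$ for all large $n$. Hence $h_N\to g$ on $C$, and $\E h_N(U)\to\E g(U)$ by bounded convergence. The same argument applies to $-g_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $V_{m;n}=\big(\bm\xi_{0;n},\Phi(\bm X_n^{(1)}),\ldots,\Phi(\bm X_n^{(m)})\big)$ be the record of the first $m$ windows, and define $V_m$ likewise. We show by induction that $V_{m;n}\Rightarrow V_m$. For $m=0$ this is assumed.

For a record $v\in\R^k\times S^m$, let $\bm x(v)$ be its last $\R^k$-coordinate. Given a bounded continuous $f$ on $\R^k\times S^{m+1}$, set
\[
g_n(v)=\int f(v,\Phi(\bm w))\,P_n^{\bm x(v)}(d\bm w),\qquad
g(v)=\int f(v,\Phi(\bm w))\,P^{\bm x(v)}(d\bm w).
\]
By (A2), $V_m$ belongs a.s.\ to $C=\{v:\bm x(v)<\bm B,\ P^{\bm x(v)}(\mathcal R)=1\}$. Let $v_n\to v\in C$. Then $P_n^{\bm x(v_n)}\Rightarrow P^{\bm x(v)}$ by (A1), and Lemma \ref{contact} gives $f(v_n,\Phi(\bm w_n))\to f(v,\Phi(\bm y))$ whenever $\bm w_n\to\bm y\in\mathcal R$. Hence $g_n(v_n)\to g(v)$ by Lemma \ref{mapping}. Conditioning on the record and applying Lemma \ref{mapping} to $V_{m;n}\Rightarrow V_m$, we conclude that
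\[
\E f(V_{m+1;n})=\E g_n(V_{m;n})\longrightarrow\E g(V_m)=\E f(V_{m+1}).\qedhere
\]
\end{proof}

\begin{remark}\label{remhist}
The proof is unchanged if the laws of the next window are kernels $P_n^v$, $P^v$ depending on the whole record $v$. Assumption (A1) then reads: $P_n^{v_n}\Rightarrow P^v$ whenever $v_n\to v$ and $\bm x(v)<\bm B$.
\end{remark}

\section{Application to neural network models}\label{sec6}
In the model of \cite{TSJ}, the $j$th component of \eqref{Stein} is the membrane potential of neuron $j$, and $B_j$ is its firing threshold. The variables $\tau_{m;n}$ are the intervals between the spikes of the network, and $\eta_{m;n}$ tells which neurons fire.

\subsection{Convergence of the spike trains}
Proposition \ref{prop1} gives (A1). Assumption (A2) reduces to standard facts on Brownian motion.

\begin{proposition}\label{prop2}
If $\bm\Psi$ is positive definite and $\bm x<\bm B$, the OU process \eqref{OU} is almost surely regular.
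\end{proposition}
\begin{proof}
We have $Y_1(t)=\theta\Gamma_1+e^{-t/\theta}\big(x_1-\theta\Gamma_1+\int_0^te^{s/\theta}dW_1(s)\big)$, and the integral is a standard Brownian motion evaluated at time $\psi_{11}\theta(e^{2t/\theta}-1)/2$. By the law of the iterated logarithm, $Y_1$ is unbounded above. So $\tau=\tau(\bm Y)<\infty$ a.s.

If there are two contacts, then either one of them precedes $\tau$ or both occur at $\tau$. Since $\bm Y\le\bm B$ on $[0,\tau]$, there is in either case a rational $q>0$ for which one of the following events occurs:
\begin{enumerate}
\item[(a)] $\max_{[0,q]}Y_i=B_i$ for some $i$;
\item[(b)] $(Y_i,Y_j)$ visits the point $(B_i,B_j)$ during $[0,q]$, for some $i\ne j$.
\end{enumerate}
With $\bm x+\bm W$ in place of $\bm Y$, both have probability zero. Indeed, the maximum of a Brownian motion on $[0,q]$ has a density \cite[Section 2.8]{KS}. Moreover, $(W_i,W_j)$ is an invertible linear image of a planar Brownian motion, which a.s.\ avoids any given point other than its starting point \cite[Section 3.3]{KS}. The drift in \eqref{OU} has linear growth, so by Girsanov's theorem the law of $\bm Y$ on $[0,q]$ is absolutely continuous with respect to that of $\bm x+\bm W$ \cite[Section 3.5]{KS}. Hence (a) and (b) are null for $\bm Y$ too.
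\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{cond}, with $\bm\Psi$ positive definite, and let $\bm\xi_{0;n}\Rightarrow\bm\xi_0$ with $\bm\xi_0<\bm B$ a.s. Then the conclusion of Theorem \ref{main} holds for the Stein and OU processes with reset.
\end{corollary}
\begin{proof}
If $\bm\xi_{m-1}<\bm B$ a.s., then $\bm Y^{(m)}$ is a.s.\ regular by Proposition \ref{prop2}, and so $\bm\xi_m<\bm B$ a.s. This gives (A2) by induction, and (A1) is Proposition \ref{prop1}.
\end{proof}

\subsection{Refractory periods}
Delayed resets are mentioned in \cite[Remark 4.2]{TSJ}. Suppose that neuron $j$ is held at $r_{0j}$ for a fixed time $\Delta_j\ge0$ after each of its spikes. We show that Corollary \ref{cor} remains true.

Let $d_j$ be the holding time left at the start of a window. Initially $d_j=0$. After the $m$th window it becomes $\Delta_j$ if $j\in\eta_m$, and $(d_j-\tau_m)^+$ otherwise. Thus $\bm d$ is a continuous function of the record. With the solution map $\Lambda$ of \eqref{Lambda}, the $j$th component of a window with starting point $\bm x$ and input $\bm z$ is
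\[
t\mapsto\Lambda\big(x_j,\,z_j(d_j+\cdot)-z_j(d_j)\big)\big((t-d_j)^+\big).
\]
These paths converge locally uniformly when $(\bm x_n,\bm d_n,\bm z_n)\to(\bm x,\bm d,\bm z)$ with $\bm z$ continuous. The inputs converge weakly by \ref{app}, so Lemma \ref{mapping} gives (A1) in the form of Remark \ref{remhist}.

In the limit, each component is an OU process started after a delay. Hence $\tau<\infty$ a.s.\ and event (a) is null, as before. The pair $(Y_i,Y_j)$ differs from $(B_i,B_j)$ up to and including time $\max(d_i,d_j)$, and afterwards it is a nondegenerate planar OU process. So (b) is null as well, and (A2) follows.

\subsection{Discussion}
The proof of Theorem \ref{main} uses no property of the dynamics beyond (A1) and (A2). It never compares $\bm X_n^*$ and $\bm Y^*$ on a common time axis, where their resets occur at different instants. Each window is read on its own clock and passes only a finite dimensional record to the next one. This is why no coupling is needed, and why the topology of $\D$ enters only through \eqref{lu}.

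\appendix
\section{Proof of the diffusion limit of Section \ref{sec2}}\label{app}
\begin{proof}[Proof of Proposition \ref{prop1}]
For $\bm u\in\R^k$, put $u_A=\sum_{j\in A}u_j$. Then $\E e^{i\bm u\cdot\bm L_n(1)}=e^{\rho_n(\bm u)}$, where
\[
\rho_n(\bm u)=\sum_A\Big[\lambda_{A;n}\big(e^{ia_nu_A}-1\big)+\omega_{A;n}\big(e^{ib_nu_A}-1\big)\Big].
\]
Expand the exponentials to second order. The error in the term indexed by $A$ is at most $|u_A|^3\max(a_n,|b_n|)(\lambda_{A;n}a_n^2+\omega_{A;n}b_n^2)$. Therefore \eqref{cond} gives
\[
\rho_n(\bm u)\to\sum_A\Big(i\mu_Au_A-\tfrac12\sigma_A^2u_A^2\Big)=i\bm u\cdot\bm\Gamma-\tfrac12\,\bm u\cdot\bm\Psi\bm u .
\]
L\'evy processes converge weakly in $\D$ as soon as their values at time one converge in law \cite[Corollary VII.3.6]{JS}. Hence $\bm L_n\Rightarrow\bm L$, where $\bm L(t)=\bm\Gamma t+\bm W(t)$.

The solutions of \eqref{Stein} and \eqref{OU} are $\Lambda(\bm x,\bm L_n)$ and $\Lambda(\bm x,\bm L)$, where, componentwise,
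\begin{equation}\label{Lambda}
\Lambda(x,z)(t)=xe^{-t/\theta}+z(t)-\frac1\theta\int_0^te^{-(t-s)/\theta}z(s)\,ds .
\end{equation}
If $\bm z_n\to\bm z$ with $\bm z$ continuous, then $\Lambda(\bm x_n,\bm z_n)\to\Lambda(\bm x,\bm z)$ locally uniformly. It remains to apply Lemma \ref{mapping} to $g_n=f\circ\Lambda(\bm x_n,\cdot)$, for $f$ bounded and continuous on $\D$.
\end{proof}

\end{document}
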